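# When Dropout Is Optimal: High Dimensional Optimization over Convex, Symmetric, Local Classes with Bounded Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout methods maximize a black-box function of $D$ variables by examining $d$ of them at a time and filling in the rest. Their original guarantee leaves a regret gap, which might be due to the fill-in, to dropout itself, or to the problem. We decide this for a broad family of worst-case problems. Let the variables take finitely many levels. Let the objective lie in a convex, permutation-invariant class whose scaled interactions of order up to $d+1$ are bounded, and which is defined by strictly feasible convex constraints on Hamming balls of radius $d+1$. We give one dropout algorithm that uses $O(D)$ evaluations and, on every such class, comes within any fixed $\epsilon$ of the minimax regret of all algorithms with $e^{cD}$ evaluations, for some $c>0$ and all large $D$. Slices of dimension $d-1$, read at fixed resolution, do not suffice. The theorem extends, with a polynomial budget, to noisy optimization on $[0,1]^D$ under interval bounds on mixed derivatives. Its constants are of tower type, so it is a structural result. For bounded pairwise interactions we compute the optimal gap and attain it asymptotically by a simple rule using exact line maximizations.

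## 1 Introduction

An experimenter who tunes an alloy with many ingredients cannot try every recipe. The usual economy is to vary a few ingredients at a time and set the others by some cheap rule. We ask what this economy costs, compared with the best possible use of a far larger budget.

High dimensional Bayesian optimization (BO) often assumes that few directions matter [Wang *et al.*, 2013] or that the objective is additive [Kandasamy *et al.*, 2015]. Li *et al.* [2017] proposed dropout for objectives in which all variables matter to a similar degree. Their method optimizes $d$ random variables. It fills in the others at random (Dropout-Random), from the best point so far (Dropout-Copy), or by a random choice between the two (Dropout-Mix). For partial derivatives bounded by $L$ on $[0,1]^D$, they bound the limiting average regret by $2L(D-d)$, and they suggest that a better fill-in would reduce this gap. When $d<D/2$, the bound exceeds the whole range of the function.

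Song *et al.* [2022] extended the bound to other ways of selecting variables. Kirschner *et al.* [2019] and Tran-The *et al.* [2020] obtained global convergence from low dimensional subproblems, at rates that deteriorate with the dimension when all variables matter. These results do not say how much of the gap an unrestricted algorithm could remove within a subexponential budget.

The closest work in technique concerns submodular maximization. Feige *et al.* [2011] and Vondrák [2013] prove exponential lower bounds by blending a function with its symmetrization and relabeling the variables at random. We borrow that construction. It starts from a given symmetric instance, for which the two functions automatically agree to first order. Our new step starts from an arbitrary function on which dropout does badly, and extracts a pair of functions that agree to order $d$. This step uses the energy increment of regularity lemmas [Frieze and Kannan, 1999] and a coarsening similar to multicalibration [Hébert-Johnson *et al.*, 2018]. Turning the failure of one algorithm into hardness for all algorithms follows the spirit of Raghavendra [2008], although our lower bounds are unconditional and concern evaluations.

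The guiding principle is that prior knowledge about $d+1$ variables at a time can be fully exploited by examining $d$ variables at a time. We prove it in the worst case over a class of functions, with no Gaussian process prior. The class must be convex, but its members may be highly multimodal. The contributions are:

- **An optimal dropout algorithm** (Theorem 7). Consider any convex, symmetric, local and strictly feasible class with bounded interactions and finitely many levels. For large $D$, Dropout-Split with $O(D)$ evaluations is within $\epsilon$ of the best algorithm with $e^{cD}$ evaluations. Without locality, it is still within $\epsilon$ of the best method that reads $d$-dimensional slices at a fixed resolution, although its own resolution is a finer constant. Corollary 8 treats interval classes on $[0,1]^D$ with noise.
- **Two separations.** In the slice model, the block size cannot be lowered to $d-1$ (Proposition 9). The three original fill-ins can keep a constant gap for exponentially long on a class whose optimal gap is zero (Proposition 10).
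- **An explicit gap.** If mixed second derivatives are at most $\lambda/D^2$ in absolute value, the optimal gap is asymptotically $\lambda/8$. A simple rule with exact line maximizations attains it (Theorem 11).

## 2 Formulation

**Preliminaries** Let $\Omega=\{0,\dots,q-1\}$ and $f:\Omega^D\to\mathbb R$. We scale $f$ to be of order one, so each variable has an effect of order $1/D$. Write $x^{i\to b}$ for $x$ with its $i$-th entry set to $b$, and put $\Delta_{i,b}f(x)=f(x^{i\to b})-f(x^{i\to0})$. For a tuple $S=(i_1,\dots,i_k)$ of distinct variables and $a\in\Omega^k$, the *interaction of order $k$* is

$$\nabla_{S,a}f=D^k\,\Delta_{i_1,a_1}\cdots\Delta_{i_k,a_k}f .$$

The interaction of order zero is $f$ itself. The value $\nabla_{S,a}f(x)$ does not depend on the entries of $x$ in $S$. For $j\notin S$,

$$\nabla_{S,a}f(x^{j\to b})-\nabla_{S,a}f(x)=\tfrac1D\big(\nabla_{(S,j),(a,b)}-\nabla_{(S,j),(a,x_j)}\big)f(x).\tag{1}$$

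Let $B(x)$ be the Hamming ball of radius $d+1$ about $x$. The seminorm $\|v\|_x=\max_{|S|\le d+1,\,a}|\nabla_{S,a}v(x)|$ depends only on the values of $v$ on $B(x)$.

An algorithm that returns $\hat x$ has regret $\max f-f(\hat x)$. Let $\mathrm{Gap}(\mathcal F,T)$ be the infimum of the worst-case expected regret on a class $\mathcal F$, over all randomized adaptive algorithms with at most $T$ exact evaluations. Computation is unrestricted.

**Dropout Algorithms** A *slice query* consists of a set $I$ of $d$ variables and a fill-in point $x$. It returns $\nabla_{S,a}f(x)$ for all tuples $S$ from $I$, including the empty one, and all $a$. It can be answered exactly with $q^d$ evaluations. At *resolution* $\eta$, an adversary may change each returned number by at most $\eta$. Let $\mathrm{Gap}_{d,\eta}(\mathcal F,T)$ be the minimax expected regret with $T$ such queries, where the variables and fill-ins may be chosen in any way.

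Our algorithm keeps a partition of the variables into *groups*. A *profile* $\nu$ assigns to each group a distribution on $\Omega$ whose probabilities are multiples of $1/n$. A fill-in $x\sim\nu$ draws each variable independently from the distribution of its group. Variables that respond differently to the same fill-in are then separated.

---

**Algorithm 1** Dropout-Split

**Input:** block size $d$, integer $n$. Set $\mathcal P_1=\{\{1,\dots,D\}\}$.

1. **for** $t=1,\dots,n$ **do**
2. &emsp;**for** each profile $\nu$ on $\mathcal P_t$ **do**
3. &emsp;&emsp;Draw $x\sim\nu$ and, independently, a uniform tuple $A$ of $d-1$ distinct variables.
4. &emsp;&emsp;For each $i\notin A$, query the slice $A\cup\{i\}$ at $x$, at resolution $1/(2n)$ or better.
5. &emsp;&emsp;For every prefix $S$ of $A$ (including the empty one) and every $a$, append to the tag of $i$ the reported $\nabla_{(S,i),a}f(x)$, rounded to the nearest multiple of $1/n$. For $i\in A$, append zeros.
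6. &emsp;Split the groups of $\mathcal P_t$ according to the tags, giving $\mathcal P_{t+1}$.
7. **return** the fill-in $x$ with the largest reported value $f(x)$.

---

Suppose the interactions of order at most $d$ are bounded by $M$. Round $t$ adds at most $dq^d(n+1)^{q|\mathcal P_t|}$ entries to each tag, and each entry has at most $2(M+1)n+1$ possible values. The number of groups therefore never exceeds some $N_0=N_0(d,q,M,n)$. Hence the number of evaluations is $O(D)$.

## 3 Theoretical Analysis

Throughout, $d\ge1$, $q\ge2$ and $M\ge1$.

**Assumption 1.** *The class $\mathcal F$ is nonempty, convex and closed under permuting the variables. For all $f\in\mathcal F$, $x$ and $a$, we have $|\nabla_{S,a}f(x)|\le M$ when $0\le|S|\le d$. For all sets of variables $J_1,\dots,J_{d+1}$,*

$$\Big|\sum_{S\in J_1\times\dots\times J_{d+1}}\nabla_{S,a}f(x)\Big|\le MD^{d+1},\tag{2}$$

*where the sum runs over tuples with distinct entries.*

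**Assumption 2.** *There are convex sets $K_x\subseteq\mathbb R^{B(x)}$ such that $\mathcal F=\{f: f|_{B(x)}\in K_x\text{ for all }x\}$. There are also $f_0\in\mathcal F$ and $\kappa>0$ such that $(f_0+v)|_{B(x)}\in K_x$ whenever $\|v\|_x\le\kappa$.*

For $d=1$, Assumption 1 asks for a Lipschitz constant of order $M/D$ in each variable. Condition (2) then holds if the matrices of second differences have operator norm at most $M/D$, which allows both sparse and dense interactions. Schwefel's 1.2 function from [Li *et al.*, 2017], put on a grid and divided by $D^3$, meets the bounds for every $d$.

Assumption 2 permits any strictly feasible combination of convex conditions on interactions of order at most $d+1$. Examples are monotonicity, sign conditions, and bounds on entries, row sums or operator norms.

The proof shows that in some round the slices reveal almost nothing new about the maximizer. From that round we build instances in $\mathcal F$ on which every algorithm does about as badly as ours.

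Fix $f\in\mathcal F$, a maximizer $z$, and the adversary's strategy. Let $m$ be a positive integer, to be chosen later. **The letter $C$ denotes constants that depend only on $d,q,M,m$.** We take $n$ large in terms of these and the target accuracies, and then $D$ large in terms of $n$. Lemmas 3–6 use only Assumption 1.

For $y\in\Omega^D$ and a set $J$ of variables, $\mathrm{hist}_J(y)$ is the empirical distribution of $(y_i)_{i\in J}$. For a partition $\mathcal P$, let $y_i^{\mathcal P}$ be the histogram of $y$ on the part containing $i$. We write $\mathbb E_t$ for expectation given the history before round $t$. That history is *stable* if

$$\mathbb E_t\operatorname{avg}_i\|z_i^{\mathcal P_{t+1}}-z_i^{\mathcal P_t}\|_1\le n^{-1/4}.$$

Its *shortfall* is $\gamma=f(z)-\max_\nu\mathbb E_{x\sim\nu}f(x)$, where $\nu$ ranges over the profiles on $\mathcal P_t$.

**Lemma 3.** *There is a round $t$ such that the expected regret of Algorithm 1 is at most $\sup\gamma+Cn^{-1/4}$, the supremum being over the stable histories before round $t$.*

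Proof. Let $\mathcal E_t=\operatorname{avg}_i\|z_i^{\mathcal P_t}\|_2^2\in[0,1]$. Since $\mathcal P_{t+1}$ refines $\mathcal P_t$,

$$\mathcal E_{t+1}-\mathcal E_t=\operatorname{avg}_i\|z_i^{\mathcal P_{t+1}}-z_i^{\mathcal P_t}\|_2^2 .$$

For some $t\le n$ this has expectation at most $1/n$. By the Cauchy–Schwarz and Markov inequalities, the history before that round is unstable with probability at most $\sqrt q\,n^{-1/4}$.

Round $t$ tries every profile, and the returned point is within $1/n$ of the best fill-in. The conditional expected regret is therefore at most $\gamma+1/n$. It is also at most $2M$, which handles the unstable histories. ∎

Fix a stable history. The number of groups can be huge compared with $n$, so we next merge them into a number of sets that does not depend on $n$.

**Lemma 4.** *There are a point $w\in\Omega^D$ and a partition $\mathcal T$ of the variables into at most $C$ "types", each a union of groups of $\mathcal P_t$, with the following properties. Call the nonempty sets $\{i\in\tau:w_i=b\}$, for $\tau\in\mathcal T$ and $b\in\Omega$, "cells". Then:*

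1. $f(w)\ge f(z)-6M(q+1)/m$;
2. *every cell has at least $D/C$ elements;*
3. $\mathbb E_t\operatorname{avg}_i\|w_i^{\mathcal P_{t+1}}-w_i^{\mathcal T}\|_1\le 12n^{-1/4}$.

Proof. Round each group histogram $z_i^{\mathcal P_t}$ to a distribution $p_i$ whose entries are multiples of $1/m$, at total variation distance at most $q/m$. Variables with equal $p_i$ form a type, so there are at most $Q=(m+1)^q$ types. Merge all types of size below $D/(mQ)$ into a largest type, and give them its distribution. The average over $i$ of the total variation distance between $z_i^{\mathcal P_t}$ and $p_i$ is now at most $(q+1)/m$.

For each group, a maximal coupling gives a Markov kernel $W$ on $\Omega$ that carries the group's histogram to its $p_i$. Draw $w_i\sim W(\cdot\mid z_i)$, independently for all $i$ and independently of round $t$. The expected fraction of variables with $w_i\ne z_i$ is at most $(q+1)/m$.

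Let $G$ be a group of $\mathcal P_{t+1}$ and $i\in G$. The histogram $\mathrm{hist}_G(w)$ has mean $Wz_i^{\mathcal P_{t+1}}$, and its expected $\ell_1$ distance from that mean is at most $\sqrt{q/|G|}$. Also, $W$ contracts $\ell_1$ distances and $p_i=Wz_i^{\mathcal P_t}$. Hence

$$\beta(w):=\mathbb E_t\operatorname{avg}_i\|w_i^{\mathcal P_{t+1}}-p_i\|_1$$

has mean at most $n^{-1/4}+\sqrt{qN_0/D}\le2n^{-1/4}$. By Markov's inequality, some outcome $w$ of positive probability has $\beta(w)\le6n^{-1/4}$ and differs from $z$ in at most $3(q+1)D/m$ variables. Fix this $w$.

Property 1 follows from (1). Averaging within types gives $\operatorname{avg}_i\|w_i^{\mathcal T}-p_i\|_1\le\beta(w)$, and property 3 follows. Finally, a level $b$ that occurs in a type $\tau$ has $p_i(b)\ge1/m$ there. Its cell has size at least $|\tau|/m-\beta(w)D\ge D/(2m^2Q)$. ∎

Let permutations act by $(\pi y)_{\pi(i)}=y_i$. Define $h(y)$ as the average of $f(\pi y)$ over the permutations that preserve every cell. Define $\bar h(y)$ as the average over those that preserve every type. Both functions lie in $\mathcal F$, and $h(w)=f(w)$. Put $u=h-\bar h$.

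For $y\in\Omega^D$, let $\nu_y$ be a profile that is constant on types and within $\ell_1$ distance $q/n$ of the type histograms of $y$. The function $\bar h$ depends only on type histograms, and changes by at most $2M/D$ per variable. Therefore

$$\bar h(y)\le\mathbb E_{\nu_y}\bar h+C/n=\mathbb E_{\nu_y}f+C/n .$$

Together with Lemma 4, this gives

$$\Lambda:=h(w)-\max\bar h\ \ge\ \gamma-6M(q+1)/m-C/n.\tag{3}$$

Write $\tau(V)$ for the type containing the cell $V$. The *imbalance* of $y$ is

$$r(y)=\|\xi(y)\|_2,\qquad \xi(y)=\big(\mathrm{hist}_V(y)-\mathrm{hist}_{\tau(V)}(y)\big)_{V\text{ a cell}} .$$

The vector $\xi$ is a sum of functions of single variables. Changing one variable moves it by at most $C/D$. The next lemma says that $h$ and $\bar h$ nearly agree to order $d$ at balanced points.

**Lemma 5.** *For all $y$, all $a$ and $0\le k=|S|\le d+1$, with the convention $0^0=1$,*

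$$|\nabla_{S,a}u(y)|\le C\big(n^{-1/4}+r(y)^{d+1-k}\big).$$

Proof. Let $S=(i_1,\dots,i_k)$, and let $V_j$ and $\tau_j$ be the cell and the type of $i_j$.

*Step 1: the case $k=d+1$.* We have $\nabla_{S,a}h(y)=\mathbb E_\pi\nabla_{\pi S,a}f(\pi y)$, with $\pi$ uniform among the cell-preserving permutations. The left side does not depend on the entries of $y$ in $S$. So we may assume that $y_{i_j}=b_j$, a most frequent level of $y$ on $V_j\setminus S$.

Given $\pi y=y'$, the tuple $\pi S$ is uniform among the distinct tuples of $J_1\times\dots\times J_{d+1}$, where $J_j=\{i\in V_j:y'_i=b_j\}$. Each $J_j$ has at least $D/C$ elements. Condition (2) now gives $|\nabla_{S,a}h|\le C$. The same argument with types bounds $\nabla_{S,a}\bar h$.

*Step 2: averages for $k\le d$.* We claim that every profile $\nu$ that is constant on types satisfies

$$|\mathbb E_{x\sim\nu}\nabla_{S,a}u(x)|\le Cn^{-1/4}.\tag{4}$$

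The law $\nu$ is invariant under type-preserving permutations, so the left side is zero for $k=0$. For $k\ge1$, put $\phi(S')=\mathbb E_{x\sim\nu}\nabla_{S',a}f(x)$, and let $\phi=0$ on tuples with a repeated entry. By the same invariance, $\mathbb E_\nu\nabla_{S,a}h$ is within $C/D$ of the average of $\phi$ over $V_1\times\dots\times V_k$. Likewise $\mathbb E_\nu\nabla_{S,a}\bar h$ is within $C/D$ of its average over $\tau_1\times\dots\times\tau_k$.

Replace $V_j$ by $\tau_j$, one index at a time. At each replacement, the other $k-1$ entries have a law of density at most $C$ relative to the uniform law. Differences commute, so we may put the varying entry last and reorder $a$ accordingly. It remains to prove, for every $a$ and every cell $V=\{i\in\tau:w_i=b\}$, that

$$\mathbb E\big|\operatorname{avg}_{i\in V}v_i-\operatorname{avg}_{i\in\tau}v_i\big|\le Cn^{-1/4},\qquad v_i=\nabla_{(S',i),a}f(x).$$

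Here $S'$ is a uniform tuple of $k-1$ distinct variables, $x\sim\nu$ is independent of it, and $v_i=0$ for $i\in S'$.

The pair $(S',x)$ has the law of the prefix and fill-in that round $t$ draws for $\nu$, so we identify them. Let $\tilde v_i$ be the corresponding tag entry. It is bounded by $M+1$ and is within $1/n$ of $v_i$ outside $A$. It is also constant on the groups of $\mathcal P_{t+1}$, and therefore

$$\operatorname{avg}_V\tilde v-\operatorname{avg}_\tau\tilde v=\frac1{|V|}\sum_{i\in\tau}\tilde v_i\Big(\mathbf 1\{w_i=b\}-\frac{|V|}{|\tau|}\Big)=\frac1{|V|}\sum_{i\in\tau}\tilde v_i\big(w_i^{\mathcal P_{t+1}}(b)-w_i^{\mathcal T}(b)\big).$$

Properties 2 and 3 of Lemma 4 bound the expected absolute value by $Cn^{-1/4}$. This proves (4).

*Step 3: from averages to points.* Let $\omega_k(\rho)$ be the maximum of $|\nabla_{S,a}u(y)|$ over $|S|=k$, all $a$, and $r(y)\le\rho$. Take $k\le d$, $1/n\le\rho\le1$ and $r(y)\le\rho$. Draw $x\sim\nu_y$.

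With probability at least $1-1/n$, the histogram of $x$ on every set $V\setminus S$ is within $1/n$ of its mean. In that case, changing at most $C\rho D$ variables of $y$ outside $S$ produces a point with the same histograms as $x$ on these sets. The imbalance stays below $C\rho$ along the way. Since $\nabla_{S,a}u$ depends only on these histograms, (1) gives

$$|\nabla_{S,a}u(y)-\nabla_{S,a}u(x)|\le C\rho\,\omega_{k+1}(C\rho).$$

In the remaining case the difference is at most $4M$. Taking expectations and using (4),

$$\omega_k(\rho)\le Cn^{-1/4}+C\rho\,\omega_{k+1}(C\rho).$$

We have $\omega_{d+1}\le C$ by Step 1, and $\omega_k\le2M$ for $k\le d$, which covers arguments above $1$. Downward induction on $k$ gives $\omega_k(\rho)\le C(n^{-1/4}+\rho^{d+1-k})$ for all $\rho\ge1/n$. Apply this with $\rho=\max\{r(y),1/n\}$. ∎

Exact evaluations could still detect the small difference between $h$ and $\bar h$. We remove it with a cutoff that varies slowly on a logarithmic scale.

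**Lemma 6.** *For each $\alpha\in(0,1)$ there is $\rho>0$, depending only on $\alpha,d,q,M,m$, such that the following holds for large $n$ and $D$. There is $\chi:\Omega^D\to[0,1]$, equal to $1$ where $r\le\rho$, for which $g=h-\chi u$ satisfies $|g-h|\le\alpha$ and*

$$\big\|g-\big[(1-\chi(y))h+\chi(y)\bar h\big]\big\|_y\le\alpha\quad\text{for every }y.\tag{5}$$

Proof. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For $H\ge1$, put

$$\Psi(\zeta)=\psi\big(H^{-1}\log\|\zeta\|_2\big),\qquad\Psi(0)=1,\qquad\chi=\Psi\circ\xi,\qquad\rho=e^{-2H}.$$

For $1\le j\le d+1$, the $j$-th derivative of $\Psi$ has norm at most $CH^{-1}\|\zeta\|_2^{-j}$. Take $n$ with $n^{-1/4}\le(\rho/2)^{d+1}$. Since $\chi$ vanishes where $r\ge e^{-H}$, Lemma 5 gives $|g-h|\le C/H$.

The left side of (5) equals $\|\chi u-\chi(y)u\|_y$. On $B(y)$, the vector $\xi$ stays within $C/D$ of $\xi(y)$. If $r(y)\le\rho/2$ or $r(y)\ge1$, then $\chi$ is constant on $B(y)$ and the left side is zero.

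Otherwise write $r=r(y)\in(\rho/2,1)$. For $k=|S|\le d+1$, the product rule for differences reads

$$\nabla_{S,a}(\chi u)(y)=\sum_{U\subseteq S}\nabla_{U,a}\chi\big(y^{S\setminus U\to0}\big)\,\nabla_{S\setminus U,a}u\big(y^{U\to a}\big),$$

where $a$ is restricted to the relevant entries.

Because $\xi$ is additive, a difference of $\chi$ of order $j$ is an integral of the $j$-th derivative of $\Psi$ over a parallelepiped with edges of length at most $C/D$. So for $U\ne\emptyset$ the first factor is at most $CH^{-1}r^{-|U|}$. By Lemma 5 and the choice of $n$, the second factor is at most $Cr^{d+1-k+|U|}$. Their product is at most $C/H$.

The term with $U=\emptyset$ is within $C/(\rho D)$ of $\chi(y)\nabla_{S,a}u(y)$. For large $D$, the left side of (5) is thus at most $C/H$. Choose $H$ with $C/H\le\alpha$. ∎

**Theorem 7.** *Fix $d,q,M$ and $\epsilon,\eta,\kappa\in(0,1]$. There are $n$, $C_0$, $D_0$ and $c>0$, depending only on these numbers, with the following property. Let $D\ge D_0$, and let $\mathcal F$ be any class satisfying Assumption 1. Then Algorithm 1 uses at most $C_0D$ evaluations, and its worst-case expected regret $R$ on $\mathcal F$ satisfies:*

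*(a)* $R\le\mathrm{Gap}_{d,\eta}(\mathcal F,e^{cD})+\epsilon$;

*(b)* $R\le\mathrm{Gap}(\mathcal F,e^{cD})+\epsilon$, *if $\mathcal F$ also satisfies Assumption 2 with slack $\kappa$.*

Proof. Take $m=\lceil48M(q+1)/\epsilon\rceil$. For large $n$, (3) gives $\Lambda\ge\gamma-\epsilon/4$. By Lemma 3, it suffices to show for every stable history that the relevant Gap is at least $\Lambda-\epsilon/4$.

*The hiding argument.* Let $\pi$ be a uniform type-preserving permutation. Hoeffding's inequality holds for sampling without replacement [Hoeffding, 1963]. Since all cells have at least $D/C$ elements, every fixed $x$ satisfies

$$\mathbb P\big(r(\pi x)>\rho\big)\le Ce^{-\rho^2D/C}.\tag{6}$$

Below we construct instances $f_\pi\in\mathcal F$ for which a query at $x$ receives a default answer, independent of $\pi$, whenever $r(\pi x)\le\rho$. Run a competing algorithm on the default answers. Its queries and its output are then at most $e^{cD}+1$ points independent of $\pi$.

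For $c=\rho^2/(2C)$, (6) shows that all these points satisfy $r(\pi x)\le\rho$ with probability tending to one. On this *good event*, the run on $f_\pi$ is the same run. We will show that its regret is then at least $\Lambda-\epsilon/8$. Regret is always nonnegative and $\Lambda\le2M$, so the expected regret is at least $\Lambda-\epsilon/4$ for large $D$, as required.

*Part (a).* Let $f_\pi(x)=h(\pi x)$, so that $f_\pi-\bar h=u\circ\pi$. By Lemma 5, we can choose $\rho$ small and $n$ large so that all interactions of $u$ of order at most $d$ are bounded by $\min\{\eta,\epsilon/8\}$ where $r\le\rho$.

When $r(\pi x)\le\rho$, the adversary may therefore answer with the interactions of $\bar h$. On the good event, the output has value at most $\max\bar h+\epsilon/8$, while $\max f_\pi\ge h(w)$.

*Part (b).* Put $\theta=\epsilon/(40M)$ and apply Lemma 6 with $\alpha=\theta\kappa$. Define

$$f_\pi(x)=(1-\theta)\,g(\pi x)+\theta f_0(x).$$

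To see that $f_\pi\in\mathcal F$, fix $x$ and let $y=\pi x$. By (5), $g\circ\pi=g_x+v$, where

$$g_x=(1-\chi(y))\,h\circ\pi+\chi(y)\,\bar h\in\mathcal F,\qquad\|v\|_x\le\theta\kappa .$$

Thus $f_\pi=(1-\theta)g_x+\theta\big(f_0+\frac{1-\theta}\theta v\big)$. On $B(x)$, this is a convex combination of two members of $K_x$. As $x$ was arbitrary, $f_\pi\in\mathcal F$.

When $r(\pi x)\le\rho$, we have exactly $f_\pi(x)=(1-\theta)\bar h(x)+\theta f_0(x)$. This is the default answer. On the good event, comparison with the point $\pi^{-1}w$ shows that the regret is at least

$$(1-\theta)(\Lambda-\alpha)-2\theta M\ \ge\ \Lambda-5\theta M=\Lambda-\epsilon/8 .$$

The parameters were chosen in the order $m$, $\rho$, $n$, $D_0$. None depends on $\mathcal F$, on $f$ or on the history. ∎

We now pass to the continuous, noisy setting. A *scaled divided difference of order $k$* of $f:[0,1]^D\to\mathbb R$ is obtained by applying operators $f\mapsto D\,[f(x^{i\to a})-f(x^{i\to b})]/(a-b)$ in $k$ distinct variables. An *interval class* $\mathcal G$ consists of all $f$ whose scaled divided differences of order $k$ lie in a given closed interval $I_k\subseteq[-M,M]$, for $0\le k\le d+1$. For smooth $f$, this means $D^k\partial_{i_1}\cdots\partial_{i_k}f\in I_k$ for distinct indices.

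**Corollary 8.** *Let $\mathcal G$ be an interval class in which some function meets all constraints with slack $\kappa$. Let evaluations carry independent $\mathcal N(0,\sigma^2)$ noise, with known $\sigma\ge e^{-\sqrt D}$. For every $\epsilon\in(0,1]$ there are $q,n,C_1,D_1$ and $c_1>0$, depending only on $d,M,\kappa,\epsilon$, such that the following holds for $D\ge D_1$. Let $\Gamma$ be the minimax expected regret on $\mathcal G$ with $e^{c_1D}$ noisy evaluations. Algorithm 1, run on a grid with averaged evaluations, has expected regret at most $\Gamma+\epsilon$ after*

$$T_0\le C_1D\,(1+\sigma^2D^{2d}\log D)$$

*evaluations.*

Proof. Identify $\Omega$ with a uniform grid in $[0,1]$, where $q-1\ge4M/\epsilon$. Restricting to the grid lowers the maximum by at most $\epsilon/4$. Let $\mathcal F$ be the class of grid functions that obey the same interval constraints. It contains the restrictions of the members of $\mathcal G$. It satisfies Assumption 1, and also Assumption 2 with slack $\kappa(2q)^{-d-1}$. Apply Theorem 7(b) with accuracy $\epsilon/4$.

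Average $O(1+\sigma^2D^{2d}\log D)$ repetitions of each evaluation, and clip the estimated interactions to $[-M,M]$. With probability at least $1-1/D$, every estimate is within $1/(2n)$ of the truth. The run then agrees with one in which inaccurate estimates are replaced by true values. Hence the expected regret is at most $\mathrm{Gap}(\mathcal F,e^{cD})+\epsilon/2+2M/D$.

It remains to compare this Gap with $\Gamma$. For $f\in\mathcal F$, let $\tilde f(x)$ be the mean of $f$ when each $x_i$ is rounded to a neighbouring grid point, independently and without bias. Divided differences of $\tilde f$ are convex combinations of those of $f$. So $\tilde f\in\mathcal G$, and $\max\tilde f=\max f$.

We simulate a noisy evaluation of $\tilde f$ by averaging $f$ over $N$ roundings and adding noise. The total variation error is at most $M/(\sigma\sqrt N)$. With $e^{cD/4}$ queries and $N=\lfloor e^{3cD/4}\rfloor$, the total error tends to zero. Rounding the output preserves its expected value. Thus $\mathrm{Gap}(\mathcal F,e^{cD})\le\Gamma+o(1)$ for $c_1=c/4$. ∎

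### Discussion

Corollary 8 also determines the cumulative regret $R_T$. Repeating the returned point gives $\mathbb ER_T/T\le\Gamma+\epsilon+2MT_0/T$. Conversely, every algorithm has worst-case $\mathbb ER_T/T\ge\Gamma$ for $T\le e^{c_1D}$, since it could return one of its queries at random. On these classes, the gap that remains under Dropout-Split is a property of the problem, up to $\epsilon$.

The guarantee is minimax, so another algorithm may do better on a particular function. The constant $C_0$ is a tower of exponentials whose height grows with $n$, and Algorithm 1 is not meant for practical use. Section 4.3 gives a natural class on which a simple rule is already optimal.

## 4 Examples

### 4.1 On the Block Size

**Proposition 9.** *Fix $d\ge1$ and $\delta,\eta\in(0,1/2)$, and let $q=2$ and $M=2^dd!$. Let $\mathcal F$ consist of the functions whose interactions are bounded by $M$ up to order $d$, and by $\delta$ at order $d+1$. For suitable $n$ and large $D$, Algorithm 1 with block size $d$ has expected regret at most $3\delta$ on $\mathcal F$. In contrast, $\mathrm{Gap}_{d-1,\eta}(\mathcal F,e^{cD})\ge1-2\eta$ for some $c>0$.*

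Proof. Let $P$ be the multilinear polynomial of degree at most $d$ that agrees with $f$ at all points with at most $d$ ones. The interactions of $f-P$ of order at most $d$ vanish at the origin. Those of order $d+1$ are bounded by $\delta$. By (1) and downward induction on the order, $|f-P|\le\delta$.

Maximizing $P$ therefore gives regret at most $2\delta$ from $O(D^d)$ evaluations. Theorem 7(b), with $f_0=0$ and $\kappa=\epsilon=\delta$, proves the first claim.

For the second, take uniform signs $\zeta_i$, and put $s(x)=\frac1D\sum_i\zeta_i(2x_i-1)$ and $f=s^d$. Then $f\in\mathcal F$ and $\max f=1$. Interactions of order below $d$ are bounded by $M(|s(x)|+2d/D)$. For fixed $x$, this exceeds $\eta$ with exponentially small probability. Apply the hiding argument with default answer zero. ∎

### 4.2 On the Fill-in

**Proposition 10.** *Let $q=2$. Let $\mathcal F$ consist of the supermodular functions whose interactions of order at most two are bounded by $4$. For any $\epsilon>0$, suitable $n$ and large $D$, Algorithm 1 with $d=1$ has expected regret at most $\epsilon$ on $\mathcal F$.*

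*Consider instead Dropout-Random, Dropout-Copy or Dropout-Mix, with uniform initial points, exact evaluations, any acquisition rule and any block size up to $D/10$. For some $f\in\mathcal F$, with probability at least $1-e^{-D/100}$, each of the first $e^{D/100}$ queries has regret at least $1/32$.*

Proof. Write $\bar x=\frac1D\sum_ix_i$. Supermodularity means $\nabla_{(i,j),(1,1)}f\ge0$, so both assumptions hold with $f_0=\bar x^2$ and $\kappa=1$. A supermodular function can be maximized exactly with polynomially many evaluations [Schrijver, 2000]. Theorem 7(b) gives the first claim.

Now take $f=(\bar x-3/4)_+^2-\bar x/32$, whose maximum is $1/32$. View a random fill-in as a uniform point whose chosen variables are then overwritten. Each uniform point has $\bar x>0.6$ with probability at most $e^{-D/50}$.

Suppose this never happens. Since $f$ is strictly decreasing in $\bar x$ on $[0,3/4]$, induction shows that every best point has $\bar x\le0.6$ and every query has $\bar x\le0.7$. All queried values are then at most zero. ∎

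### 4.3 Bounded Pairwise Interactions

Let $\mathcal G_\lambda$ be the interval class with $d=1$, $I_0=I_1=[-M,M]$ and $I_2=[-\lambda,\lambda]$, where $M\ge\lambda>0$. Start from any point mass $\nu^0$. In sweep $t=1,2,\dots$, draw one fill-in $x$ from the product distribution $\nu^{t-1}$. For each $i$, set

$$s_i^t\in\operatorname*{argmax}_{b\in[0,1]}\Big[f(x^{i\to b})+\frac\lambda{2D}\,\mathbb E_{X\sim\nu_i^{t-1}}|b-X|\Big],\qquad\nu_i^t=(1-\theta_t)\nu_i^{t-1}+\theta_t\delta_{s_i^t},$$

where $\theta_t=2/(t+1)$. Thus each dropped variable is copied from its own randomly chosen earlier sweep, and the free variable earns a bonus for moving away from its past values.

This is a Frank–Wolfe method over product distributions, as used for aggregative problems by Bonnans *et al.* [2023]. The bonus adapts the diagonal convexification of Hammer and Rubin [1970].

**Theorem 11.** *Let $f\in\mathcal G_\lambda$. After $t\ge1$ sweeps with exact line maximizations, a draw from $\nu^t$ has expected regret at most*

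$$\frac\lambda8+\frac{4\lambda}{t+1}+\frac\lambda{2\sqrt D}.$$

*For every $\epsilon>0$ there is $c>0$ such that, for large $D$, every algorithm with $e^{cD}$ exact evaluations has worst-case expected regret at least $\lambda/8-\epsilon$ on $\mathcal G_\lambda$.*

Proof. For a product distribution $\nu$ with marginal distribution functions $G_i$, put

$$\Phi(\nu)=\mathbb E_\nu f+\frac\lambda{2D}\sum_i\int_0^1G_i(1-G_i).$$

Then $0\le\Phi(\nu)-\mathbb E_\nu f\le\lambda/8$, and the difference is zero at point masses.

Move all marginals linearly from $G_i$ to $G_i'$. Couple each pair monotonically, so that the expected displacement is $\|G_i'-G_i\|_1$. The second derivative of $\mathbb E_\nu f$ along this path is at most, in absolute value,

$$\frac\lambda{D^2}\Big(\sum_i\|G_i'-G_i\|_1\Big)^2\le\frac\lambda D\sum_i\|G_i'-G_i\|_2^2 .$$

The added term in $\Phi$ has second derivative equal to minus the right side. Hence $-2\lambda\le\Phi''\le0$.

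We have $\int G_i(1-G_i)=\frac12\mathbb E|X-X'|$ for independent $X,X'\sim\nu_i$. So the derivative of $\Phi$ towards a point $s$ is $\sum_i(a_i(s_i)-\mathbb E_{\nu_i}a_i)$, where $a_i$ is the bracket in the update averaged over $x\sim\nu$.

The algorithm maximizes $a_i+e_i$, where $e_i(b)=f(x^{i\to b})-\mathbb E_\nu f(x^{i\to b})$. Its loss in $a_i$ is at most the total variation of $e_i$ on $[0,1]$. The increment $e_i(b)-e_i(b')$ is centered, and changes by at most $\lambda|b-b'|/D^2$ when one entry of $x$ changes. By the Efron–Stein inequality, its standard deviation is at most $\lambda|b-b'|/(2D^{3/2})$. Summing over dyadic partitions and using monotone convergence, the expected loss over all $i$ is at most $\lambda/(2\sqrt D)$.

By concavity, the derivative towards a maximizer of $f$ is at least $\max f-\Phi(\nu)$. Put $b_t=\max f-\mathbb E\Phi(\nu^t)-\lambda/(2\sqrt D)$. Using $\Phi''\ge-2\lambda$, we obtain

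$$b_t\le(1-\theta_t)b_{t-1}+\lambda\theta_t^2 .$$

Since $\theta_1=1$, induction gives $b_t\le4\lambda/(t+1)$. The upper bound follows.

For the lower bound, take uniform signs $\zeta_i$, a small $\delta>0$, and

$$f(x)=\frac\lambda2\Big(\frac1D\sum_i\zeta_i\big(x_i-\tfrac12\big)-\delta\Big)_+^2\in\mathcal G_\lambda .$$

At a fixed point, $f$ is nonzero with probability at most $e^{-2\delta^2D}$. Its maximum is $\frac\lambda2(\frac12-\delta)^2$. Apply the hiding argument with default answer zero and $c=\delta^2$. ∎

## 5 Conclusion and Future Work

Consider a convex, symmetric class with bounded interactions that is defined by strictly feasible constraints on Hamming balls of radius $d+1$. On such a class, dropout with block size $d$ and a linear budget matches, up to any fixed error, every algorithm with $e^{cD}$ evaluations. The fill-in that achieves this samples each variable from a distribution shared with the variables that have responded like it.

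We do not know whether the tower-type constant can be made polynomial in $1/\epsilon$. We also leave open sparse, strong interactions of orders $2$ to $d$, which Assumption 1 excludes when $d\ge2$.
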